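\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,enumerate,amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\NCC}{\ensuremath{\mathrm{NCC}}}
\newcommand{\MPC}{\ensuremath{\mathrm{MPC}}}
\newcommand{\F}{\mathbb F}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\Near}{Near}

\title{Edge-Local Simulations and Sublinear-Time Shortest Paths\\in the Node-Capacitated Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Node-Capacitated Clique $\NCC(C)$, each of $n$ nodes exchanges $C$ words per round. The known simulation of Massively Parallel Computation (\MPC) in this model needs $C$ to exceed the arboricity of the input graph, which can be linear in $n$. We remove this requirement for \emph{edge-local} algorithms on undirected graphs whose weights are polynomially bounded positive integers known to both endpoints.

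An edge-local algorithm gives each vertex a state of $O(n^{0.004})$ bits and reads the graph through two kinds of queries. In the first, every vertex sums an arbitrary function of the endpoint states over its edges. In the second, every vertex selects its best edges under a key that is arbitrary in the states and monotone in the weight. If the algorithm uses at most $n^{0.96}$ words per machine and $n^{1.96}$ words in total, we simulate it in $\NCC(n^{0.96})$ with constant overhead, on every graph. Sums are deterministic and selections succeed with high probability. In particular, a $(\min,+)$ product of the weight matrix with a vector takes truly subquadratic communication.

As an application, we compute exact weighted single-source shortest paths in $\tO(n^{0.98})$ rounds of $\NCC(1)$, with high probability. We also show that a constant-overhead simulation needs capacity $\Omega(\sqrt n/\log n)$, and capacity $\Omega(n/\log n)$ if each weight is known to only one endpoint.
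\end{abstract}

\tableofcontents

\section{Introduction}

Many graph algorithms advance by letting every vertex inspect its neighbors. A vertex may add up their values, look for one that is still unmatched, or pick the one that offers the shortest route. In the massively parallel computation (\MPC) model \cite{KSV10} such a step takes constantly many rounds, because the total bandwidth grows with the number of edges. The node-capacitated clique (\NCC) \cite{AGG19} gives no such guarantee. A node knows all its incident edges, but it may have far more neighbors than it can hear from.

Schneider and Werthmann \cite{SW25} recently compared the two models. They simulate \MPC{} algorithms in $\NCC(C)$ if $C\ge an^\delta$, where $a$ is the arboricity and $\delta>0$ is a constant. They also show that no general simulation can avoid a dependence on $a$. On the densest graphs their requirement exceeds $n$, so the strongly sublinear regime is out of reach. However, their counterexample is triangle listing, which has a very large output. It does not settle the matter for the common algorithms that keep a short state per vertex.

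It is natural to expect a negative answer here too. Consider one step of the Bellman--Ford algorithm, in which every node $v$ computes $\min_u (x_u+w_{uv})$. Any neighbor may attain the minimum, and a node that receives $o(n)$ bits learns almost nothing about a typical value $x_u$. Linear sketches do not apply directly, since a minimum allows no cancellation. Even for unweighted problems, Augustine et al.\ \cite{AGG19} expected that time linear in the arboricity is often necessary.

We show that strongly sublinear bandwidth suffices for this step on every graph, and for a general class of steps that contains it. The reason is that every edge is known to \emph{two} nodes. We make these two nodes hold additive shares of any function of their states, for all pairs at once, without letting each pair communicate. This leads to a simulation theorem with no arboricity condition, and to exact weighted shortest paths in a sublinear number of rounds with one word per node and round.

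\subsection{Models}

The input is a simple undirected graph $G=(V,E)$ with $n$ vertices and integer weights $1\le w_{uv}\le W$, where $W\le\poly(n)$. We write $N(v)$ for the neighborhood of $v$. A word has $\Theta(\log n)$ bits, and $\tO$ hides polylogarithmic factors. We assume that $n$ is sufficiently large.

\subparagraph*{Node-Capacitated Clique}
The nodes of $\NCC(C)$ are the vertices of $G$. The set of IDs is globally known, so we take it to be $\{0,\dots,n-1\}$. A node initially knows its incident edges and their weights. In each synchronous round it may exchange up to $C$ words with nodes of its choice. Local memory and computation are unrestricted. As in \cite{SW25}, an algorithm must never exceed the capacity.

\subparagraph*{Massively Parallel Computation}
The model $\MPC(M,S)$ has $M$ machines. Each stores $S$ words and exchanges up to $S$ words per round.

\subparagraph*{Randomization}
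Nodes have private random bits. An event holds with high probability (w.h.p.) if it has probability at least $1-n^{-c}$, for a constant $c$ that we may choose freely.

\subsection{Simulation Definition}

We consider algorithms that leave the edge list untouched and read it through queries. Throughout, $b:=\lceil n^{0.004}\rceil$.

\begin{definition}[Queries]\label{def:query}
A query gives every vertex $v$ a \emph{state} $x_v$ of $O(b)$ bits, which includes its ID. It has one of two forms, in which the functions are computable and globally known.
\begin{enumerate}[(a)]
\item A \emph{sum query} has functions $f,g$ whose values are integers of $O(\log n)$ bits. The answer at $v$ is $\sum_{u\in N(v)} f(w_{uv})\,g(x_u,x_v)$.
\item A \emph{selection query} has a number $t\le n^{0.9}$ and a key $\varphi(x_u,x_v,w)$ that takes values in a totally ordered set and is nondecreasing in $w$. The answer at $v$ lists the $\min\{t,\deg(v)\}$ neighbors $u$ with the smallest keys $\varphi(x_u,x_v,w_{uv})$, with their states and edge weights. Ties are broken by ID.
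\end{enumerate}
\end{definition}

The dependence on the two states is arbitrary in both forms. Keys that are nonincreasing in $w$ can be handled by replacing $w$ with $W+1-w$.

\begin{definition}[Edge-local algorithm]\label{def:local}
An \emph{edge-local} $\MPC(M,S)$ algorithm does not receive the edges as input. Instead, it may issue one query per round. The states are taken from fixed memory cells of its machines, and the answers are written to fixed memory cells.
\end{definition}

This class contains vertex programs in the style of Pregel \cite{MAB10} whose messages are combined by sums or minima of the above form. It also contains the basic step of filtering algorithms \cite{LMSV11}, which fetch a few of the edges that a partial solution leaves uncovered. The edge list does not count towards the memory $MS$, so the graph may have $\Theta(n^2)$ edges.

A \emph{simulation} assigns every machine to a host node and reproduces its output there. It has constant overhead if $T$ rounds are simulated in $O(T)$ rounds.

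\subsection{Overview and Contributions}

Table~\ref{tab} places our results next to the closest earlier ones. We outline the proofs below.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Source & Task & Capacity & Rounds & Graphs\\
\midrule
\cite{SW25} & $T$ rounds of \MPC & $MS/n\ge an^\delta$ & $O(T)$ & arboricity $a$\\
\cite{AGG19} & MIS, maximal matching & $\log n$ & $\tO(a)$ & arboricity $a$\\
\cite{LLU26} & maximal matching & $1$ & $\tO(\sqrt\Delta)$ & degrees in $[\Delta-\sqrt\Delta,\Delta]$\\
\cite{AGG19,CF23} & exact weighted SSSP & $\log n$ & $\tO(a)+n^{1/2+o(1)}$ & arboricity $a$\\
\midrule
Thm.~\ref{thm:sim} & $T$ edge-local rounds & $n^{0.96}$ & $O(T)$ & all\\
Cor.~\ref{cor:apps} & MIS, maximal matching & $1$ & $\tO(n^{0.96})$ & all\\
Thm.~\ref{thm:sssp} & exact weighted SSSP & $1$ & $\tO(n^{0.98})$ & all\\
Thm.~\ref{thm:lower} & one sum query & $C$ & $\Omega(\sqrt n/(C\log n))$ & worst case\\
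\bottomrule
\end{tabular}
\caption{Results for undirected graphs in the \NCC. The first row assumes $M\ge n$ and compatible output conventions. Theorem~\ref{thm:sim} assumes $S\le n^{0.96}$ and $MS\le n^{1.96}$. All upper bounds except the first are randomized.}
\label{tab}
\end{table}

\subparagraph*{Sharing a Function among All Pairs}
Our main tool does not involve the graph. For every ordered pair $(u,v)$, we want $u$ and $v$ to know two values that add up to $g(x_u,x_v)$. We call $u$ the sender and $v$ the receiver of the pair. A node takes part in $2n$ pairs, so its shares must have a much shorter description than the list of them.

We place a group of receivers on a Boolean cube. The states of a group of senders become the coefficients of a polynomial on this cube. Each receiver learns the values in a Hamming ball around itself, and the ball has polynomially fewer points than there are senders. A sender's state is an alternating sum over any face of a certain direction, and each term is known to almost all receivers on that face. We hide the missing terms behind a univariate polynomial whose degree is much smaller than the face. The sender learns only this polynomial.

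\begin{theorem*}[cf.\ Thm.~\ref{thm:share}]
Let $g$ be any globally known function of two $O(b)$-bit states with values in $\F_q^D$, where $q$ is a prime with $n<q\le\poly(n)$ and $D\le n^{0.1}$. All pairs $(u,v)$ can obtain additive shares of $g(x_u,x_v)$ deterministically in $O(1)$ rounds of $\NCC(n^{0.96})$.
\end{theorem*}

\subparagraph*{Edge-Local \MPC{} Simulation in \NCC}
The same polynomials answer sum queries. Selection queries need more, because they are not linear in the weights. We first sample a threshold for each node. It then remains to find the few edges whose weight is below some function of the two states.

We write this comparison, up to rare false positives, as an inner product of two short vectors. One depends on the states and is shared by the theorem above. The other depends on the weight, so both endpoints know it. The endpoints thus obtain shares of a sparse $n\times n$ matrix. The sum over an $\ell\times\ell$ block of this matrix costs only $O(\ell)$ words, and random blocks isolate the wanted edges.

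\begin{theorem*}[cf.\ Thm.~\ref{thm:sim}]
Every edge-local $\MPC(M,S)$ algorithm with $S\le n^{0.96}$, $MS\le n^{1.96}$ and polynomially many rounds can be simulated w.h.p.\ in $\NCC(n^{0.96})$ with constant overhead, on every graph.
\end{theorem*}

It follows that a maximal independent set (MIS) and a maximal matching take $\tO(n^{0.96})$ rounds of $\NCC(1)$. Hence the linear dependence on the arboricity anticipated in \cite{AGG19} fails for these problems on sufficiently dense graphs.

\subparagraph*{Exact Shortest Paths in \NCC}
Single-source shortest paths (SSSP) may need $n-1$ Bellman--Ford steps, far more than we can afford. We therefore settle vertices in batches, by increasing distance. The lightest $n^{0.98}$ edges of a settled vertex are relaxed explicitly. Its other edges are postponed until they could matter, and then all postponed edges are relaxed by one selection query. In an undirected graph this happens only $\tO(n^{0.02})$ times.

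\begin{theorem*}[cf.\ Thm.~\ref{thm:sssp}]
On every undirected graph with polynomially bounded positive integer weights, exact SSSP can be solved w.h.p.\ in $\tO(n^{0.98})$ rounds of $\NCC(1)$.
\end{theorem*}

\subparagraph*{Impossibility of Simulations with Small Capacity}
The capacity in our simulation cannot be made subpolynomial. Moreover, the saving depends on both endpoints knowing the weight.

\begin{theorem*}[cf.\ Thm.~\ref{thm:lower}]
Answering sum queries in $O(1)$ rounds needs capacity $\Omega(\sqrt n/\log n)$. It needs capacity $\Omega(n/\log n)$ if each weight is given to only one endpoint.
\end{theorem*}

We have not optimized our exponents, the hidden constants are large, and our bounds improve on earlier ones only for very dense graphs. We leave open the right exponent between $1/2$ and $0.96$, keys with arbitrary dependence on the weight, and directed shortest paths.

\subsection{Further Related Work}

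\subparagraph*{Communication below the Number of Edges}
Connectivity and minimum spanning trees can be computed with near-linear communication, because the two copies of an edge cancel in a sum of sketches \cite{AGM12,KKT15,AGG19}. With shared randomness, near-linear communication also suffices for $(\Delta+1)$-coloring; see \cite{HJ26}. Latypov, Lenzen and Uitto \cite{LLU26} find a maximal matching in the \NCC{} with less than one bit per edge on nearly regular graphs of large degree. Their bound is much better than ours on those graphs. Related questions on MIS and breadth-first search have been raised for networks that communicate only along input edges \cite{PPPR21,DMP26}. We do not consider that model.

\subparagraph*{Shortest Paths}
One can orient the edges as in \cite{AGG19} and then emulate the parallel algorithm of Cao and Fineman \cite{CF23}. This gives the earlier SSSP bound in Table~\ref{tab}. We know of no published \NCC{} bound that is $o(n)$ on all weighted graphs. Two parties can run Dijkstra's algorithm with $\tO(n)$ bits (see \cite{CJSY26}), but with $n$ parties that approach announces every distance to everybody. Our batches follow the radius stepping method of Blelloch, Gu, Sun and Tangwongsan \cite{BGST16}, to which we add a second radius for the postponed edges.

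\subparagraph*{Origins of the Techniques}
Giving a party the low-order part of a multilinear polynomial is an idea from simultaneous-message protocols \cite{BGKL03} and private information retrieval with preprocessing \cite{BIM00}. Henzinger and Ragavan \cite{HR25} use finite differences over Hamming balls for the latter. An early sublinear protocol that exploits overlapping inputs is due to Pudl\'ak, R\"odl and Sgall \cite{PRS97}. Our univariate polynomials adapt the conversion from replicated to Shamir shares by Cramer, Damg{\aa}rd and Ishai \cite{CDI05}. Theorem~\ref{thm:share} resembles a pseudorandom correlation generator \cite{BCG19}, but it is unconditional and promises no privacy. The prefix encoding of comparisons \cite{LT05} and the recovery of isolated entries from sums (see \cite{AGM12}) are standard. Lower bounds similar to ours for unshared inputs appear in \cite{PVZ12}.

\section{Sharing a Function among All Pairs}\label{sec:share}

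In this section and the next we work in $\NCC(n^{0.96})$. Since $bn^{0.955}=O(n^{0.959})$, routing, aggregating or reading $\tO(bn^{0.955})$ words per node takes $O(1)$ rounds (Lemma~\ref{lem:tools}). It therefore suffices to bound the number of words per node in each step.

\subparagraph*{Preliminaries}
Let $q$ be a prime with $n<q\le\poly(n)$, and let $\F=\F_q$. We regard states as vectors in $\{0,1\}^{b'}\subseteq\F^{b'}$, where $b'=O(b)$. Functions of states are set to zero on strings that are not valid states. Let $d$ be the largest multiple of $24$ with $2^d\le n^{0.955}$, and put
\[
h=\frac d3,\qquad n_1=\binom dh,\qquad n_2=2^d,\qquad
B=\sum_{i\le 7h/8}\binom di,\qquad F=\sum_{i<h/8}\binom hi .
\]
The binary entropy function $H$ satisfies $H(1/3)-H(7/24)>0.0474$ and $(1-H(1/8))/3>0.1521$. As $n_2=\Theta(n^{0.955})$, the standard entropy bounds on binomial coefficients give
\begin{equation}\label{eq:rates}
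\frac{B}{n_1}\le (d+1)\,2^{-0.0474d}=O(n^{-0.045}),
\qquad
\frac{F}{2^h}\le 2^{-0.1521d}=O(n^{-0.145}).
\end{equation}

We split the nodes by ID into \emph{sender groups} of size $n_1$. We split them a second time into \emph{receiver groups} of size $n_2$. The last group of each kind is filled with dummy nodes that have state zero and no edges. Within a sender group, the members $u$ correspond bijectively to the sets $I(u)\subseteq\{1,\dots,d\}$ of size $h$. Within a receiver group, we identify the members $v$ with the points of $\{0,1\}^d$ and give them distinct elements $\lambda_v\in\F$.

The \emph{face} $\Phi(u,v)$ consists of the $2^h$ members of the receiver group of $v$ that agree with $v$ outside $I(u)$. For fixed $u$, these faces partition the receivers. Two points are \emph{close} if their Hamming distance is at most $7h/8$, and \emph{far} otherwise. A point is close to exactly $B$ points of the cube. A point of a face is far from exactly $F$ points of that face.

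\begin{lemma}\label{lem:poly}
Let $g$ map pairs of states to $\F^D$. For each sender group there is a table $U:\{0,1\}^d\to\F^{b'}$ determined by the states in that group. For each sender $u$ and receiver $v$ there is a univariate polynomial $Q_{uv}$, with coefficients in $\F^D$ and degree at most $b'F$, such that the following hold.
\begin{enumerate}[(i)]
\item $Q_{uv}$ is determined by the states in the sender group of $u$ and by $x_v$.
\item $Q_{uv}(\lambda_v)=g(x_u,x_v)$.
\item For $v'\in\Phi(u,v)\setminus\{v\}$, the value $Q_{uv}(\lambda_{v'})$ is determined by $x_v$ and the entries of the table of $u$'s group at the points close to $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $U(\sigma)=\sum_{u'}x_{u'}\prod_{i\in I(u')}\sigma_i$, where $u'$ ranges over the sender group. Fix $u$ and $v$, and write $\Phi=\Phi(u,v)$. For $\sigma\in\Phi$, let $\epsilon_\sigma=\prod_{i\in I(u)}(2\sigma_i-1)$. We claim that
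\begin{equation}\label{eq:diff}
\sum_{\sigma\in\Phi}\epsilon_\sigma U(\sigma)=x_u .
\end{equation}
The monomial of $u$ is nonzero at exactly one point of $\Phi$, and $\epsilon_\sigma=1$ there. For $u'\ne u$ there is an index $i\in I(u)\setminus I(u')$, because the two sets are distinct and have equal size. Flipping $\sigma_i$ preserves the monomial of $u'$ and negates $\epsilon_\sigma$, so the terms of $u'$ cancel. This proves~\eqref{eq:diff}.

Now define
\[
X_{uv}(\lambda)=\sum_{\sigma\in\Phi}\epsilon_\sigma U(\sigma)
\prod_{\substack{\tau\in\Phi\setminus\{v\}\\ \tau\text{ far from }\sigma}}
\frac{\lambda-\lambda_\tau}{\lambda_v-\lambda_\tau}.
\]
This polynomial has degree at most $F$. At $\lambda_v$ every product equals $1$, so $X_{uv}(\lambda_v)=x_u$. At $\lambda_{v'}$ with $v'\in\Phi\setminus\{v\}$, the product vanishes whenever $\sigma$ is far from $v'$. Hence $X_{uv}(\lambda_{v'})$ involves only entries of $U$ at points close to $v'$.

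Finally, extend $g$ multilinearly in its first argument:
\[
\hat g(y,x_v)=\sum_{x\in\{0,1\}^{b'}}g(x,x_v)\prod_{i:\,x_i=1}y_i\prod_{i:\,x_i=0}(1-y_i).
\]
This has degree at most $b'$ in $y$ and agrees with $g$ on Boolean $y$. The polynomial $Q_{uv}(\lambda)=\hat g(X_{uv}(\lambda),x_v)$ has all the stated properties.
\end{proof}

\subparagraph*{Helpers}
There are $\lceil n/n_1\rceil\lceil n/n_2\rceil\le n$ pairs consisting of a sender group and a receiver group. We give these pairs disjoint sets of \emph{helper} nodes, all of the same size and as large as possible. At least $n/2$ nodes are then helpers.

Below, helpers exchange words with the members of their two groups in a fixed pattern. Counting dummies, the volume is the same for every pair of groups, and we divide it evenly among the helpers of the pair. Thus, if every sender and receiver handles at most $X$ words in such a step, every helper handles $O(X)$ words.

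\begin{lemma}\label{lem:setup}
The following can be achieved deterministically in $O(1)$ rounds of $\NCC(n^{0.96})$. Every helper knows $Q_{uv}$ for all senders $u$ and receivers $v$ in its two groups. Every node $v'$ knows $Q_{uv}(\lambda_{v'})$ for all senders $u$ and all $v\in\Phi(u,v')\setminus\{v'\}$.
\end{lemma}

\begin{proof}
Each helper reads the states in its two groups, and each node reads the states in its own receiver group. Since $n_1\le n_2$, these are $O(bn^{0.955})$ words. The helpers now know the tables and the polynomials. They send to each receiver, for each sender group, the $B$ table entries at the points close to it. By~\eqref{eq:rates}, a receiver gets $\lceil n/n_1\rceil Bb'=O(bn^{0.955})$ field elements. The claim follows from Lemma~\ref{lem:poly}(iii).
\end{proof}

\begin{theorem}\label{thm:share}
Let every node $v$ hold a state $x_v$ of $O(b)$ bits. Let $g$ be a globally known computable function from pairs of states to $\F^D$, where $D\le n^{0.1}$. There is a deterministic $O(1)$-round $\NCC(n^{0.96})$ algorithm after which, for all nodes $u,v$, node $u$ knows a vector $R_{uv}$ and node $v$ knows a vector $R'_{uv}$ with
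\[
R_{uv}+R'_{uv}=g(x_u,x_v).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:setup}. For each sender $u$ and each of its $O(n/2^h)$ faces $\Phi$, the helpers send $u$ the coefficients of $P_{u,\Phi}=\sum_{\tau\in\Phi}Q_{u\tau}$. By~\eqref{eq:rates}, the number of field elements that $u$ receives is
\[
O(n/2^h)\cdot(b'F+1)\cdot D=O(bDn^{0.855})=O(bn^{0.955}).
\]
For $\Phi=\Phi(u,v)$, put
\[
R_{uv}=P_{u,\Phi}(\lambda_v),\qquad
R'_{uv}=-\sum_{\tau\in\Phi\setminus\{v\}}Q_{u\tau}(\lambda_v).
\]
Node $u$ can evaluate the first vector, and node $v$ knows the second by Lemma~\ref{lem:setup}. Their sum is $Q_{uv}(\lambda_v)=g(x_u,x_v)$.
\end{proof}

If states have $O(\log n)$ bits, then $\hat g$ has polynomially many terms. In that case the local computation is polynomial whenever $g$ is computable in polynomial time.

\section{Edge-Local MPC Simulation in NCC}\label{sec:sim}

We first show how to answer a single query. Each node $v$ starts with its state $x_v$ and must learn the answer at $v$.

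\subsection{Sum Queries}

Here we use the polynomials in the opposite direction. Instead of learning their coefficients, a sender reports a few power sums of its edges.

\begin{lemma}\label{lem:sum}
A sum query can be answered deterministically in $O(1)$ rounds of $\NCC(n^{0.96})$.
\end{lemma}

\begin{proof}
Choose $q$ larger than twice the absolute value of any possible answer, so that it suffices to compute in $\F$. Let $c_{uv}=f(w_{uv})$ if $uv\in E$, and $c_{uv}=0$ otherwise. Both $u$ and $v$ know $c_{uv}$. Apply Lemma~\ref{lem:setup} with $D=1$. For $\Phi=\Phi(u,v)$, Lemma~\ref{lem:poly}(ii) gives
\begin{equation}\label{eq:sum}
c_{uv}\,g(x_u,x_v)=\sum_{\tau\in\Phi}c_{u\tau}Q_{uv}(\lambda_\tau)
-\sum_{\tau\in\Phi\setminus\{v\}}c_{u\tau}Q_{uv}(\lambda_\tau).
\end{equation}
The answer at $v$ is the sum of~\eqref{eq:sum} over all $u$.

For each of its faces $\Phi$ and each $0\le e\le b'F$, the sender $u$ sends the power sum $\sum_{\tau\in\Phi}c_{u\tau}\lambda_\tau^e$ to a helper of the corresponding pair of groups. These are $O(bn^{0.855})$ words per sender. For every $v\in\Phi$, the helper multiplies this value by the coefficient of $\lambda^e$ in $Q_{uv}$. Summed over $e$, the products give the first sum in~\eqref{eq:sum}. In the second sum, the term of $\tau$ is known to node $\tau$, and it is zero if $\tau$ is a dummy.

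Every node now adds up its contributions separately for each $v$. It contributes only to its own receiver group and to the one it helps, so it has at most $2n_2$ values. One group aggregation delivers the answers.
\end{proof}

\subsection{Selection Queries}

Let $t_0=\lceil n^{0.9}\rceil$. The main step is to list the edges whose weight lies below a bound that depends on both states.

\begin{lemma}\label{lem:filter}
Let $z$ be a globally known computable function from pairs of states to $\{1,\dots,W+1\}$. Call $(u,v)$ a \emph{hit} if $uv\in E$ and $w_{uv}<z(x_u,x_v)$. Suppose that every node is the receiver of at most $3t_0$ hits. Then in $O(1)$ rounds of $\NCC(n^{0.96})$, w.h.p.\ every node $v$ learns all hits $(u,v)$ and the states $x_u$ of their senders.
\end{lemma}

\begin{proof}
Let $\ell=\lceil n^{0.045}\rceil$. Note that either node of a pair can test whether it is a hit by reading the state of the other.

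\emph{Removing heavy senders.}
Each node $u$ draws $r=\Theta(\ell\log n)$ nodes $v$ independently and uniformly, and tests the pairs $(u,v)$. It is \emph{heavy} if it finds a hit. W.h.p.\ every sender of at least $n/(16\ell)$ hits is heavy. There are at most $3t_0n$ hits, so the expected number of heavy nodes is at most $3t_0r=\tO(n^{0.945})$. The nodes decide independently, so by a Chernoff bound w.h.p.\ at most $n^{0.95}$ are heavy. We count them and abort if there are more.

Every node reads the states of all heavy nodes and so finds its hits with a heavy sender. We then add a flag to the states and redefine $z(x_u,x_v)=1$ for heavy $u$, which removes these hits. From now on we assume that every node is the sender of fewer than $n/(16\ell)$ hits.

The remaining steps form one \emph{trial}. Node $0$ draws and publishes the $O(\log n)$ random bits that describe it.

\emph{Sharing a sparse matrix.}
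Write integers up to $W+1$ with $L=O(\log n)$ bits, starting with the most significant. Define
\[
A(w)=\{w_1\cdots w_{i-1}1 : w_i=0\},\qquad
A'(z)=\{z_1\cdots z_i : 1\le i\le L\}.
\]
Considering the first bit in which $w$ and $z$ differ shows that $w<z$ if and only if these sets intersect. Let $K=8\ell^2L^2$. Draw a universal hash function $\eta$ from strings of length at most $L$ to $\{1,\dots,K\}$, so that distinct strings collide with probability at most $1/K$. Let $p(w),p'(z)\in\F^K$ count how many elements of $A(w)$ and $A'(z)$, respectively, have each hash value. Put
\[
\mu_{uv}=\big\langle p(w_{uv}),\,p'(z(x_u,x_v))\big\rangle\quad\text{if } uv\in E,
\qquad \mu_{uv}=0\quad\text{otherwise}.
\]
For an edge, $\mu_{uv}$ counts colliding pairs of strings, and this count is at most $L^2<q$. Hence $\mu_{uv}\ne0$ for every hit. For any other pair, $\Pr[\mu_{uv}\ne0]\le L^2/K=1/(8\ell^2)$.

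Apply Theorem~\ref{thm:share} to $g(x_u,x_v)=p'(z(x_u,x_v))$. Both endpoints of an edge know $p(w_{uv})$, and each takes the inner product of its share with this vector. For a non-edge, both take zero. Now $u$ and $v$ hold additive shares of $\mu_{uv}$.

\emph{Opening blocks.}
Fix a prime $n'\in[n,2n]$. Apply a random invertible affine map of $\mathbb Z_{n'}$ to the IDs, and cut $\{0,\dots,n'-1\}$ into intervals of length $\ell$, the last possibly shorter. This partitions the nodes into $O(n/\ell)$ parts of size at most $\ell$. Two fixed nodes share a part with probability at most $(\ell-1)/(n'-1)\le\ell/n$. Draw two such partitions, independently of each other and of $\eta$. A \emph{block} is a product $I\times J$ of a part of the first and a part of the second.

Assign the blocks evenly to the nodes, which act as their collectors. The collector of $I\times J$ is to learn
\begin{equation}\label{eq:block}
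\sum_{(u,v)\in I\times J}\mu_{uv}\cdot(1,u,v)\in\F^3 .
\end{equation}
Each $u\in I$ adds up its shares of the terms in its row and sends one triple. Each $v\in J$ does the same for its column. Thus a node sends $O(n/\ell)$ triples. As a collector, it receives at most $2\ell$ triples for each of $O(n/\ell^2)$ blocks.

If the first coordinate of~\eqref{eq:block} is nonzero, the collector divides by it and obtains a triple $(1,u,v)$. If $(u,v)\in I\times J$, it reports the candidate $u$ to $v$. A node gets $O(n/\ell)$ candidates. It reads their states and keeps the true hits. This takes $O(bn/\ell)=O(bn^{0.955})$ words per node.

\emph{Success probability.}
A hit $(u,v)$ is found if it is the only pair in its block with a nonzero value of $\mu$. Any other hit has the same sender, the same receiver, or neither. So the expected number of other hits in the block is at most
\[
\frac{n}{16\ell}\cdot\frac{\ell}{n}+3t_0\cdot\frac{\ell}{n}+3t_0n\cdot\frac{\ell^2}{n^2}
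=\frac1{16}+O(n^{-0.01}).
\]
The block has at most $\ell^2$ pairs and is independent of $\eta$. Hence the expected number of non-hits with a nonzero value is at most $1/8$. By Markov's inequality, the trial finds $(u,v)$ with probability at least $1/2$.

We run $\Theta(\log n)$ independent trials in parallel, so that w.h.p.\ every hit is found. One application of Theorem~\ref{thm:share} serves all trials, since their total dimension is $O(K\log n)=\tO(n^{0.09})\le n^{0.1}$.
\end{proof}

\begin{lemma}\label{lem:select}
A selection query can be answered w.h.p.\ in $O(1)$ rounds of $\NCC(n^{0.96})$.
\end{lemma}

\begin{proof}
Rank the neighbors $u$ of $v$ lexicographically by $(\varphi(x_u,x_v,w_{uv}),u)$. A node with $\deg(v)\ge 2t_0$ draws $\lceil\sqrt n\rceil$ neighbors independently and uniformly, reads their states, and orders them. Let $\hat F(j)$ be the fraction of the samples that have rank at most $j$. By Hoeffding's inequality and a union bound, w.h.p.\ $|\hat F(j)-j/\deg(v)|\le n^{-0.2}$ for all $j$ and $v$.

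Let $j^*$ be the least $j$ with $\hat F(j)\ge 2t_0/\deg(v)$. The neighbor of rank $j^*$ is a sample, and $v$ can identify it from the order of the samples. Call it the \emph{pivot} of $v$. We have $|j^*-2t_0|\le n^{0.8}+1$, and so $t_0\le j^*\le3t_0$. Node $v$ appends the state and edge weight of its pivot to its own state, which still has $O(b)$ bits. A node of degree below $2t_0$ has no pivot.

Define $z$ on the extended states as follows. If $v$ has no pivot, its value is $W+1$. Otherwise, its value is one plus the number of $w\in\{1,\dots,W\}$ for which $(\varphi(x_u,x_v,w),u)$ is at most the corresponding pair of the pivot. By monotonicity, these $w$ form an initial segment. The hits of $v$ therefore come exactly from its neighbors of rank at most $j^*$, or from all its neighbors if it has no pivot. By Lemma~\ref{lem:filter}, node $v$ learns these neighbors and their states. As $t\le t_0$, it can compute its answer.
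\end{proof}

\subsection{Simulation}

\begin{theorem}\label{thm:sim}
Let $\mathcal A$ be an edge-local $\MPC(M,S)$ algorithm with $S\le n^{0.96}$ and $MS\le n^{1.96}$ that takes $T\le\poly(n)$ rounds. On every input graph, $\mathcal A$ can be simulated w.h.p.\ in $O(T)$ rounds of $\NCC(n^{0.96})$, and w.h.p.\ in $\tO(Tn^{0.96})$ rounds of $\NCC(1)$. The first simulation is deterministic if $\mathcal A$ is deterministic and issues only sum queries.
\end{theorem}

\begin{proof}
Each node hosts at most $\lceil M/n\rceil$ machines, which have at most $MS/n+S\le2n^{0.96}$ words of memory together. By Lemma~\ref{lem:tools}, the messages of one round can be delivered in $O(1)$ rounds. For a query, we route each state $x_v$ to node $v$, apply Lemma~\ref{lem:sum} or Lemma~\ref{lem:select}, and route the answers to their memory cells. An answer has $O(bt_0)=O(n^{0.904})$ words, so this also takes $O(1)$ rounds.

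Every query has a unique answer and uses fresh randomness. By a union bound, w.h.p.\ the simulated execution equals that of $\mathcal A$. The bound for $\NCC(1)$ follows from Lemma~\ref{lem:pram}.
\end{proof}

\begin{corollary}\label{cor:apps}
On every input graph, the following tasks can be solved w.h.p.\ in $\NCC(n^{0.96})$:
\begin{enumerate}[(i)]
\item computing $\min_{u\in N(v)}(x_u+w_{uv})$ at every node $v$, for $O(\log n)$-bit integers $x_u$, in $O(1)$ rounds;
\item MIS in $O(\log n)$ rounds and maximal matching in $O(\log^2n)$ rounds.
\end{enumerate}
Each can also be solved w.h.p.\ in $\tO(n^{0.96})$ rounds of $\NCC(1)$.
\end{corollary}

\begin{proof}
Task (i) is a selection query with $t=1$. A phase of Luby's algorithm \cite{Luby86} uses a selection query to find the undecided neighbor of least priority. It then uses a sum query to count the neighbors that joined the set.

A phase of the Israeli--Itai algorithm \cite{II86} needs a uniformly random unmatched neighbor of each unmatched vertex. The vertex counts these neighbors, draws a rank, and finds the neighbor of that rank by binary search over IDs with $O(\log n)$ sum queries. The rest of the phase involves only the chosen edges. Both algorithms end after $O(\log n)$ phases w.h.p.
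\end{proof}

\section{Exact Shortest Paths in NCC}\label{sec:sssp}

Let $s$ be a globally known source, and write $\dist(v)=\dist(s,v)$. We may assume that $G$ is connected. To ensure this, we join $s$ to all its non-neighbors by edges of weight $nW$, and afterwards treat distances of at least $nW$ as infinite.

\subsection{Preprocessing}

Let $k=\lceil n^{0.98}\rceil$ and $\kappa=\lceil n^{1/3}\rceil$. The $k$ lightest edges at a vertex $u$, with ties broken by ID, are its \emph{light} edges. If $\deg(u)>k$, let $r(u)$ be the largest weight among them. Otherwise all edges at $u$ are light and $r(u)=\infty$.

Let $\Near(v)$ be a set of $\kappa$ vertices nearest to $v$, including $v$. Let $\rho(v)\ge1$ be the largest distance from $v$ to one of them. Every vertex at distance less than $\rho(v)$ from $v$ lies in $\Near(v)$.

We keep this data in the memory of an $n$-processor PRAM, which we emulate by Lemma~\ref{lem:pram}.

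\begin{lemma}\label{lem:prep}
In $\tO(k+\kappa^2)$ rounds of $\NCC(1)$, we can w.h.p.\ store all light edges and all sets $\Near(v)$, with their distances from $v$, in the emulated memory.
\end{lemma}

\begin{proof}
Each node writes its light edges in sorted order, in $O(k)$ PRAM steps. Processor $v$ then runs Dijkstra's algorithm from $v$ until $\kappa$ vertices are settled, scanning only the $\kappa$ lightest edges of each vertex. This restriction is harmless. While fewer than $\kappa$ vertices are settled, the scanned edges of a settled vertex include a lightest edge from it to an unsettled vertex, if one exists. The search takes $\tO(\kappa^2)$ steps.
\end{proof}

\subsection{Settling Vertices in Batches}

We maintain an integer threshold $\theta$ and the set $Y=\{v:\dist(v)<\theta\}$ of \emph{settled} vertices, whose distances are known. For the vertices in a subset $Y_0\subseteq Y$, all edges have been relaxed. For those in $Y\setminus Y_0$, their light edges have been relaxed. For $v\notin Y$, let $\est(v)$ be the minimum of $\dist(u)+w_{uv}$ over the edges relaxed from some $u\in Y$. The \emph{deadline} is
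\[
\Lambda=\min_{u\in Y\setminus Y_0}\big(\dist(u)+r(u)\big).
\]
Empty minima are infinite. We start with $\theta=1$, $Y=\{s\}$ and $Y_0=\emptyset$, and relax the light edges of $s$. While $Y\ne V$, we perform the following iteration.
\begin{enumerate}
\item If $\Lambda\le\theta$, \emph{flush}: relax all edges of $Y$ and set $Y_0=Y$, so that $\Lambda=\infty$. This is one selection query with $t=1$, whose key is $\dist(u)+w$ for $u\in Y$ and $\infty$ otherwise.
\item Let $\theta'=\min\{\Lambda,\ \min_{v\notin Y}(\est(v)+\rho(v))\}$.
\item Every $v\notin Y$ with $\est(v)<\theta'$ offers the value $\est(v)+\dist(v,y)$ to each $y\in\Near(v)\setminus Y$.
\item Every vertex whose least offer is below $\theta'$ joins $Y$ with this offer as its distance, and its light edges are relaxed. Set $\theta=\theta'$.
\end{enumerate}

\begin{lemma}\label{lem:correct}
In every iteration, $\theta<\theta'\le\poly(n)$. The vertices that join $Y$ are exactly those with $\theta\le\dist(y)<\theta'$, and they obtain their correct distances.
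\end{lemma}

\begin{proof}
After step 1 we have $\Lambda>\theta$. For $v\notin Y$ we have $\est(v)\ge\dist(v)\ge\theta$ and $\rho(v)\ge1$. Hence $\theta'>\theta$. Since $G$ is connected, some edge leaves $Y$. If it has been relaxed, some estimate is finite, and otherwise $\Lambda$ is finite. In both cases $\theta'\le\poly(n)$.

Every offer to $y$ is the length of a walk from $s$ to $y$, and so is at least $\dist(y)$. Conversely, let $\theta\le\dist(y)<\theta'$. Let $uv$ be the first edge leaving $Y$ on a shortest path from $s$ to $y$. Then
\[
\dist(u)+w_{uv}=\dist(v)\le\dist(y)<\theta'\le\Lambda .
\]
If this edge had not been relaxed, we would have $u\in Y\setminus Y_0$ and $w_{uv}\ge r(u)$, which contradicts the definition of $\Lambda$. Thus $\est(v)=\dist(v)<\theta'$. Moreover, $\dist(v,y)<\theta'-\est(v)\le\rho(v)$, so $y\in\Near(v)$. Therefore $y$ receives the offer $\dist(y)$.
\end{proof}

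The next lemma uses that $G$ is undirected, in the form $|\dist(u)-\dist(v)|\le\dist(u,v)$.

\begin{lemma}\label{lem:count}
There are $O((n/k)\log n)$ flushes and $O((n/\kappa)\log n)$ iterations.
\end{lemma}

\begin{proof}
Say that an interval $[\alpha,\beta]$ \emph{sees} a vertex $y$ if $\dist(y)\in[\alpha-(\beta-\alpha),\beta]$. Consider a family of intervals with disjoint interiors and lengths between $1$ and $\poly(n)$. The intervals of length in $[2^j,2^{j+1})$ that see $y$ lie within distance $2^{j+2}$ of $\dist(y)$, so there are at most eight of them. Each vertex is thus seen $O(\log n)$ times. If every interval sees at least $x$ vertices, the family has $O((n/x)\log n)$ members.

Consider a flush at threshold $\beta$. Let $\alpha<\beta$ be the threshold at the previous flush, or $\alpha=0$ if there is none. Some $u\in Y\setminus Y_0$ has $\dist(u)+r(u)\le\beta$. Since $u\notin Y_0$, we have $\dist(u)\ge\alpha$, and hence $r(u)\le\beta-\alpha$. The $k$ light edges of $u$ lead to vertices within distance $r(u)$ of $u$, and $[\alpha,\beta]$ sees all of them. This bounds the number of flushes.

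An iteration with $\theta'=\Lambda$ is either the last one or is followed by a flush, because $\Lambda$ does not increase between flushes. In any other iteration, $\theta'=\est(v)+\rho(v)$ for some $v$ with $\theta\le\dist(v)\le\est(v)$. Then $\rho(v)\le\theta'-\theta$, and $[\theta,\theta']$ sees all $\kappa$ vertices of $\Near(v)$. As $\kappa\le k$, this bounds the number of iterations.
\end{proof}

\begin{theorem}\label{thm:sssp}
Let $G$ be an undirected graph with polynomially bounded positive integer weights. In $\tO(n^{0.98})$ rounds of $\NCC(1)$, w.h.p.\ every node learns its exact distance from $s$, and every reachable node other than $s$ learns its parent in a shortest-path tree. In particular, the total communication is $\tO(n^{1.98})$ bits.
\end{theorem}

\begin{proof}
The distances are correct by Lemma~\ref{lem:correct}. We run steps 2--4 and the computation of $\Lambda$ on the emulated PRAM. An iteration with $x$ offers and light relaxations takes $\tO(1+x/n)$ steps: prefix sums distribute these operations among the processors, and sorting finds the least value for each target.

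A vertex that makes offers has $\dist(v)\le\est(v)<\theta'$, so it is settled in the same iteration. Hence there are at most $n\kappa$ offers and $nk$ light relaxations in total. A flush takes $\tO(n^{0.96})$ rounds by Lemmas~\ref{lem:select} and~\ref{lem:pram}. With Lemmas~\ref{lem:prep} and~\ref{lem:count}, the number of rounds is
\[
\tO\Big(k+\kappa^2+\frac n\kappa+\frac nk\cdot n^{0.96}\Big)=\tO(n^{0.98}).
\]
A final selection query gives each $v\ne s$ a neighbor $u$ with $\dist(u)+w_{uv}=\dist(v)$. Since the weights are positive, these edges form a shortest-path tree.
\end{proof}

\section{Impossibility of Simulations with Small Capacity}\label{sec:lower}

The limits of our simulation already appear for an ordinary matrix-vector product.

\begin{theorem}\label{thm:lower}
Let every node $u$ hold a bit $x_u$, and let all weights lie in $\{1,2\}$. Suppose that a $T$-round $\NCC(C)$ algorithm, with probability at least $2/3$ on every input, lets all nodes $v$ learn $\sum_{u\in N(v)}w_{uv}x_u$. Then $TC=\Omega(\sqrt n/\log n)$. If each weight is given to only one endpoint, specified by the input, then $TC=\Omega(n/\log n)$.
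\end{theorem}

\begin{proof}
Take a complete bipartite graph with $r\le n/2$ senders and $n-r$ receivers. Let the bits of the senders form a uniform vector $x\in\F_2^r$, and let the receivers hold zero. Choose the weights independently and uniformly. The weights at a receiver $v$, taken modulo $2$, form a uniform \emph{row} $A_v\in\F_2^r$, and $v$ must output $\langle A_v,x\rangle$. In the one-sided case, the weights are given to the receivers. Fix the random bits so that the success probability on this distribution is at least $2/3$.

The \emph{transcript} of a node records the messages it sends and receives, their rounds and partners, and its output bit. It can be encoded with $\ell=O((TC+1)\log n)$ bits, where we take $\ell\ge6$. Suppose that $3\ell+8\le r$. For a receiver $v$ and a transcript $\pi$, let $Z_v(\pi)$ be the set of rows on which $v$ behaves as in $\pi$ when given the incoming messages of $\pi$. This set does not depend on $x$. Call it \emph{large} if its density is at least $2^{-2\ell}$, and \emph{small} otherwise.

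The row $A_v$ lies in some small set $Z_v(\pi)$ with probability at most $2^{-\ell}\le1/64$. Call $x$ \emph{bad} for $v$ if, on some large set $Z_v(\pi)$, the average of $(-1)^{\langle A_v,x\rangle}$ exceeds $1/2$ in absolute value. By Parseval's identity, the squares of these averages over all $x$ sum to at most $2^{2\ell}$ for each large set. Hence at most $2^{3\ell+2}\le2^r/64$ vectors are bad for $v$.

Apply Markov's inequality to both events. With probability at least $7/8$, at least half of the receivers have a large set for their actual transcript and are such that $x$ is not bad for them. Call a tuple $\Pi$ of transcripts of all nodes \emph{typical} for $x$ if it has this property.

Fix $x$. For each tuple $\Pi$ that occurs with $x$, consider the box $\prod_vZ_v(\Pi_v)$. It contains every matrix $A$ that produces $\Pi$. If $\Pi$ is typical, its outputs are all correct on at most a $(3/4)^{(n-r)/2}$ fraction of the box, since the rows are independent within it. Let $\Gamma$ bound the number of boxes that contain any one matrix. Summing over $\Pi$ and averaging over $x$ gives
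\begin{equation}\label{eq:lb}
\tfrac23\le\tfrac18+\Gamma\cdot(3/4)^{(n-r)/2}\le\tfrac18+\Gamma\cdot2^{-(n-r)/5}.
\end{equation}

If $A$ lies in the box of $\Pi$, then $A$ and the transcripts of the senders determine $\Pi$, by induction on the rounds. So we may take $\Gamma=2^{r\ell}$. For $r=\lfloor\sqrt n\rfloor$ and $\ell\le\sqrt n/10$, this contradicts~\eqref{eq:lb}, which proves the first bound.

In the one-sided case, the behavior of a sender is determined by $x$ and its incoming messages. The same induction then gives $\Gamma=1$. For $r=\lfloor n/2\rfloor$, this contradicts~\eqref{eq:lb} whenever $3\ell+8\le r$, which proves the second bound.
\end{proof}

\appendix
\section{Subroutines}

We collect the known routines used above.

\subparagraph*{Routines for Polynomial Capacity}
In a group aggregation, nodes hold pairs consisting of a group name and a value. Every holder learns the sum of the values in its group.

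\begin{lemma}[cf.\ {\cite[Section 2.2]{SW25}}]\label{lem:tools}
Let $C=n^\delta$ for a constant $\delta\in(0,1)$. The following can be done deterministically in $O(1)$ rounds of $\NCC(C)$:
\begin{enumerate}[(i)]
\item routing, where every node is the source and the destination of $O(C)$ words;
\item sorting, prefix sums and group aggregation with $O(C)$ items per node;
\item reading, where every node publishes $O(C)$ words and requests $O(C)$ published words.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) are proved in \cite{SW25}. Part (iii) is a group aggregation with one group per published word. The owner contributes the word and each reader contributes zero.

\subparagraph*{Routines for Unit Capacity}
Ranade \cite{Ran91} emulates a step of a concurrent-read concurrent-write PRAM with $n$ processors and $\poly(n)$ memory on a butterfly with $O(n)$ nodes, w.h.p.\ in $O(\log n)$ steps.

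\begin{lemma}\label{lem:pram}
W.h.p., $\NCC(1)$ can emulate a step of such a PRAM in $\tO(1)$ rounds, with node $v$ acting as processor $v$. For $C\le n$, it can w.h.p.\ simulate a round of $\NCC(C)$ in $\tO(C)$ rounds.
\end{lemma}

\begin{proof}
Each node plays $O(1)$ butterfly nodes. The resulting communication graph has constant degree, so a fixed edge coloring schedules a butterfly step in $O(1)$ rounds. This gives the first claim.

For the second, each processor writes its at most $C$ messages to the shared memory. The PRAM sorts them by destination in $\tO(C)$ steps, and each processor reads the at most $C$ messages addressed to it.
\end{proof}

\end{document}
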